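# Surrogate-Powered Inference for Every Contrast: Safe Penalties and Sharp Gaussian Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The no-harm principle of surrogate-powered inference (SPI) controls the sum of the variances of an estimated vector. We ask what it costs to protect every linear contrast of that vector. At the population level, the group lasso never harms a contrast. The lasso can multiply a contrast's labeling variance by about $p/8$, which is asymptotically the worst case for $p$ orthonormal targets.

We then study $p$ Gaussian means estimated from $n$ uniformly sampled labels, with a known surrogate distribution and $p/n\to\gamma\in(0,\infty)$. We consider translation-equivariant estimators whose harm to contrasts vanishes uniformly over the model, and measure their gain when the target–surrogate pairs are independent with correlation $r\in(0,1)$. Put $\nu=r^2/(1-r^2)$ and $\phi(z)=2z+(z-1)_+^2$. The whole oracle gain can be kept if and only if $\gamma\le\phi(\nu/4)$. A positive share can be kept if $\gamma<\phi(\nu)$, and none if $\gamma>\phi(\nu)$. One unbiased, polynomial-time estimator attains both thresholds and has a finite-sample harm bound throughout the Gaussian model.

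## 1 Introduction

Validated labels are expensive, so one validation study is often used to estimate many quantities. A chart review may provide the prevalences of hundreds of conditions. Once the estimates are published, readers form differences and weighted totals that the analyst did not anticipate. A guarantee that surrogates do no harm should cover these uses.

Chen et al. (2025) introduced surrogate-powered inference, which corrects a label-only estimator by a weighted vector of surrogate statistics. Their regularized version, SPI+, fits the weighting matrix by the lasso or the group lasso. They measure harm by the trace of the covariance matrix. A smaller trace, however, is compatible with a much larger variance in one direction. We therefore ask: *how much of the gain from surrogates survives if no contrast may be harmed?*

The first answer concerns the penalty. The two penalties are not interchangeable, even when the distribution is known. The population group lasso protects every contrast, for every tuning parameter and without sparsity. The population lasso does not, and we find its worst case for orthonormal targets.

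The second and main answer concerns the number of labels. In a Gaussian model with many targets and a known surrogate distribution, protecting the trace or each coordinate has no first-order cost. Protecting all contrasts produces two phase transitions. Suppose, for example, that the target–surrogate pairs are independent and each surrogate explains half the variance of its target. An equivariant estimator that is safe throughout the model can keep the entire oracle gain up to $p/n=1/2$. It can keep only part of it between $1/2$ and $2$, and nothing beyond $2$. The obstruction is a single direction in which the surrogates could be unhelpful without the labels reliably revealing it.

We attain both thresholds with *Certified SPI*. It computes a lower confidence bound for the least favorable covariance between a contrast and its surrogate, and limits the augmentation weight accordingly.

### 1.1 Related Work and Methodological Contributions

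Augmented estimation goes back to Robins et al. (1994) and Chen and Chen (2000). In fixed dimension, it is classical that the optimal weighting matrix improves every contrast asymptotically. For prediction-powered inference (Angelopoulos et al., 2023a), scalar and coordinatewise tuning were developed by Angelopoulos et al. (2023b) and Miao et al. (2025). Chen et al. (2025) obtain oracle efficiency with many surrogates when $p=o(\sqrt n)$ and the weighting matrix is sparse.

The closest work is Ying et al. (2026). They note that coordinatewise improvement does not extend to linear combinations, and construct dependable estimators of linear functionals in high-dimensional regression. Their theory assumes a sparse weighting matrix and restricts the ratio of the $\ell_1$ and $\ell_2$ norms of the contrast. We work in a simpler model, impose neither restriction, and determine when such a guarantee is compatible with any gain. We know of no earlier threshold of this kind.

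Our tools come from spiked covariance models (Baik et al., 2005; Onatski et al., 2013). We borrow the truncated second-moment method from Perry et al. (2018), a lower-tail argument for partition functions from Talagrand (2003, Section 2.2), and the leave-one-out calculation of Silverstein and Bai (1995). Schur complements are a standard way to locate spikes (Paul, 2007). Optimal spectral methods appear in Mondelli and Montanari (2019) and, for two-view models, Du et al. (2026).

Detection results do not by themselves answer our question. The confidence bound must hold for arbitrary covariance structures, spiked or not. The impossibility proof must turn the protection of one hidden direction into a loss of gain in all directions. Lemmas 2 and 7 provide these steps.

### 1.2 Organization of the Paper

Section 2 formulates the problem. Section 3 compares the penalties, Section 4 introduces Certified SPI, and Section 5 gives the thresholds. Section 6 discusses limitations. Proofs are in the Appendix.

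## 2 The No-harm Principle for Contrasts

### 2.1 Problem Setup

An SPI estimator of $\beta_0\in\mathbb R^p$ has the form
$$\hat\beta=\hat\beta_{\mathcal V}-\Gamma(\hat\theta_{\mathcal V}-\hat\theta_{\mathcal F}),\qquad \Gamma\in\mathbb R^{p\times q}.$$
Here $\hat\beta_{\mathcal V}$ uses the validated labels, while $\hat\theta_{\mathcal V}$ and $\hat\theta_{\mathcal F}$ estimate the same surrogate parameter on the validation set and the full data.

Let $\psi$ and $\eta$ be the full-data influence functions for the two parameters. Let $R$ be the labeling indicator and $\rho$ the labeling probability. The influence function in Lemma 1 of Chen et al. (2025) can be written $\psi+(R/\rho-1)(\psi-\Gamma\eta)$.

We call any unit vector $c\in\mathbb R^p$ a contrast. In direction $c$, this influence function has variance $\mathbb E(c^\top\psi)^2+D_c(\Gamma)$, where
$$D_c(\Gamma)=\|c^\top(\psi-\Gamma\eta)\|_\rho^2,\qquad \langle f,g\rangle_\rho=\mathbb E\{(1/\rho-1)fg\}.$$
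We call $D_c(\Gamma)$ the labeling variance. A contrast is harmed when $D_c(\Gamma)>D_c(0)$.

### 2.2 A Gaussian Model with Many Targets

To account for the cost of learning $\Gamma$, we use a model in which the influence-function representation is exact. We observe $n\ge2$ independent copies of $(y,\eta)\in\mathbb R^p\times\mathbb R^p$, with $y=\beta_0+\psi$. The law of $(\psi,\eta)$ belongs to the class $\mathcal P$ of all centered Gaussian laws with $\eta\sim N(0,I_p)$.

This represents uniform labeling from a pool large enough to center and whiten the surrogates. The covariance of $\psi$ and the cross-covariance are unknown and unrestricted. The SPI estimators become $\bar y-\Gamma\bar\eta$. Write
$$V_c=\operatorname{Var}(c^\top\psi),\qquad x_c=\operatorname{Cov}(c^\top\psi,c^\top\eta),$$
so that $x_c^2\le V_c$. The worst-case harm of an estimator is
$$\mathcal H_n(\hat\beta)=\sup_{P\in\mathcal P,\ \beta_0,\ \|c\|=1}\frac{n\,\mathbb E\{c^\top(\hat\beta-\beta_0)\}^2-V_c}{1+V_c}.$$
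A sequence of estimators is **safe** if $\limsup_n\mathcal H_n\le0$. An estimator is **equivariant** if adding a vector to every $y_i$ adds that vector to the estimate. Equivariance does not require linearity, unbiasedness or tractability.

We measure gain at the benchmark law
$$P_r:\quad \psi=r\eta+\sigma e,\qquad 0<r<1,\quad \sigma=\sqrt{1-r^2},$$
where $e\sim N(0,I_p)$ is independent of $\eta$. The oracle matrix is $rI_p$, and it reduces every variance by the fraction $r^2$. The share of this gain kept by an equivariant estimator is
$$\mathcal G_n(\hat\beta)=\frac1{r^2}\Bigl\{1-\frac np\,\mathbb E_{P_r}\|\hat\beta-\beta_0\|^2\Bigr\}.$$
It equals zero for $\bar y$ and one for the oracle.

Put $m=n-1$ and fix an $m\times n$ matrix with orthonormal rows orthogonal to the vector of ones. Apply it to the label and surrogate data matrices and divide by $\sqrt m$, obtaining $Z_1,Z_2\in\mathbb R^{m\times p}$. Stack these into $Z\in\mathbb R^{2m\times p}$. Then $Z$ is independent of $(\bar y,\bar\eta)$, and its $m$ pairs of rows are independent copies of $(\psi,\eta)/\sqrt m$. For matrices, $\|\cdot\|$ denotes the operator norm.

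*Remark 1.* Weaker guarantees are free to first order. The statistic $\hat x_c=c^\top Z_1^\top Z_2c$ has mean $x_c$ and variance $(V_c+x_c^2)/m$. Hence $n$ times the mean squared error of $c^\top\bar y-\hat x_c\,c^\top\bar\eta$ is at most $V_c-x_c^2+2V_c/m$. Applying this coordinatewise protects every coordinate and the trace, and gives $\mathcal G_n\to1$ for any $p$. These tailored estimates are nonlinear in $c$, so they are not the contrasts of one published vector.

## 3 Regularization: Which Penalty Protects Contrasts?

In the general setting of Section 2.1, the population version of SPI+ is
$$\Gamma_\lambda\in\mathop{\arg\min}_{\Gamma}\ \frac12\sum_{l=1}^p\|\psi_l-(\Gamma\eta)_l\|_\rho^2+\lambda\Omega(\Gamma).$$
The group lasso penalty sums the Euclidean norms of the columns. The lasso penalty sums the absolute values of the entries.

**Theorem 1.** *Let $\lambda>0$, and let all coordinates of $\psi$ and $\eta$ have finite $\|\cdot\|_\rho$ norm.*

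*(a) For the group lasso, $D_c(\Gamma_\lambda)\le D_c(0)$ for every contrast $c$.*

*(b) For the lasso, suppose $\psi_1,\dots,\psi_p$ are orthonormal under $\langle\cdot,\cdot\rangle_\rho$, so that $D_c(0)=1$. Then*
$$\max_{\|c\|=1}D_c(\Gamma_\lambda)\le\Bigl(\frac12+\sqrt{\frac{p+1}8}\Bigr)^2.$$
*For every $p$ and $\lambda$, there is such an example, with Gaussian $(\psi,\eta)$ and uniform labeling, in which one contrast has $D_c(\Gamma_\lambda)=(1/2+\sqrt{p/8})^2$.*

Thus shrinkage alone can harm a contrast by a factor that grows with the number of targets. This does not contradict the oracle theorem of Chen et al. (2025), whose conditions make shrinkage negligible. Part (a) ignores estimation error, to which we now turn.

## 4 Certified SPI: Augmentation with a Verified Weight

In the Gaussian model, the contrast $c$ of $\bar y-g\bar\eta$ has variance $(V_c-2gx_c+g^2)/n$. A positive weight is therefore harmless exactly when $g\le2\min_cx_c$.

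The plug-in value $\min_c\hat x_c$ is pessimistic, because minimizing over $p$ dimensions fits noise. We correct for this without assuming a covariance structure. For a symmetric $2\times2$ matrix $W$ and a number $t$, put $\mathbf W=W\otimes I_m$ and
$$H=tI_p-Z^\top\mathbf WZ,\qquad \mathbf Q=\mathbf W+\mathbf WZH^{-1}Z^\top\mathbf W,\tag{1}$$
where $\mathbf Q$ is defined when $H\succ0$. Let $Q$ be the $2\times2$ matrix whose entries are the traces of the four $m\times m$ blocks of $\mathbf Q$, divided by $m$. The matrix $Q-W\succeq0$ is an observable correction for overfitting.

Set $J=\lceil\log n\rceil$ and $\delta_n=13Jm^{-1/4}$. Let $t$ and the entries of $W$ range over the fractions $i/j$ with $|i|\le J$ and $1\le j\le J$. This grid has at most $81J^8$ pairs. Call a grid pair *admissible* if
$$H\succ0,\qquad W\succeq-JI_2,\qquad \mathbf Q\preceq JI_{2m},\qquad Q_{11}>\delta_n.$$
Each admissible pair gives a compact, possibly empty, interval
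$$\mathcal I(W,t)=\{x:(x,1)(Q-\delta_nI_2)(x,1)^\top\le t\}.$$

**Lemma 2.** *For every $P\in\mathcal P$ and every fixed contrast $c$, with probability at least $1-81J^8e^{-\sqrt m}$, the covariance $x_c$ lies in $\mathcal I(W,t)$ for all admissible pairs.*

> **Algorithm 1: Certified SPI**
>
> **Input:** $(y_i,\eta_i)$, $i=1,\dots,n$.
>
> **Step 1.** Compute $\hat r=\operatorname{tr}(Z_1^\top Z_2)/p$.
>
> **Step 2.** Let $\underline x$ be the largest left endpoint of the nonempty intervals from admissible pairs. Set $\underline x=-\infty$ if there are none.
>
> **Step 3.** Set $\hat g=\max\{0,\min(\hat r,2\underline x,1)\}$.
>
> **Output:** $\hat\beta_{\rm C}=\bar y-\hat g\bar\eta$.

The algorithm requires $O(\log^8n)$ matrix inversions and eigenvalue computations.

**Theorem 3.** *In the model of Section 2.2, for every $n\ge2$ and every $p$, Certified SPI is equivariant and unbiased, and*
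$$\mathcal H_n(\hat\beta_{\rm C})\le162\lceil\log n\rceil^8e^{-\sqrt{n-1}}.$$

## 5 Sharp Thresholds: How Many Targets Can Be Protected?

Let $\nu=r^2/\sigma^2$, and define the strictly increasing function
$$\phi(z)=2z+(z-1)_+^2,\qquad z\ge0.$$

**Theorem 4.** *In the model of Section 2.2, fix $r\in(0,1)$ and let $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$.*

*(a) If $\gamma\le\phi(\nu/4)$, then $\mathcal G_n(\hat\beta_{\rm C})\to1$.*

*(b) If $\phi(\nu/4)<\gamma<\phi(\nu)$, then*
$$\liminf_n\mathcal G_n(\hat\beta_{\rm C})\ge4\vartheta(1-\vartheta)>0,\qquad \vartheta=\sqrt{\phi^{-1}(\gamma)/\nu},$$
*while every safe equivariant sequence has $\limsup_n\mathcal G_n<1$.*

*(c) If $\gamma>\phi(\nu)$, every safe equivariant sequence has $\limsup_n\mathcal G_n\le0$. This also holds when $p/n\to\infty$.*

Certified SPI does not know $r$. The impossibility statements apply even to estimators designed for the particular law $P_r$. Table 1 evaluates the thresholds.

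**Table 1.** Thresholds for the number of targets per labeled subject.

| Explained fraction $r^2$ | Whole gain attainable up to | No gain attainable beyond |
|---|---|---|
| 0.1 | 1/18 | 2/9 |
| 0.2 | 1/8 | 1/2 |
| 0.5 | 1/2 | 2 |
| 0.8 | 2 | 17 |

To see where $\phi$ comes from, choose a direction $v$ at random and give $v^\top e$ and $v^\top\eta$ covariance $-a$. If $a>1$, the variance of $v^\top e$ must also rise by at least $a^2-1$. The smallest such change in the covariance matrix has squared Frobenius norm $\phi(a^2)$, and it cannot be reliably detected when $\phi(a^2)<\gamma$.

The change makes $x_v=r-\sigma a$. Once $a^2>\nu/4$, the oracle weight $r$ harms $v$. At $a^2=\nu$, the surrogates are useless for $v$, and any correction in that direction is harmful.

*Remark 2.* The certificate is also informative away from $P_r$. If $\|\operatorname{Var}\psi\|$ and $p/n$ are bounded, then $\underline x\ge\min_c\hat x_c-o_P(1)$. To see this, take a rational $\varepsilon>0$ and $(W_{11},W_{12},W_{22})=(\varepsilon,-1,0)$. Let $t$ be the smallest multiple of $\varepsilon$ with $H\succeq\varepsilon I$. With probability tending to one, $\|Z\|$ is bounded by a constant, the pair is admissible, and $t\le-2\min_c\hat x_c+O(\varepsilon)$. Its interval is nonempty by Lemma 2. Since $Q\succeq W$, the left endpoint is at least $-(t+\delta_n)/2$.

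## 6 Discussion

Protecting every contrast is a different statistical problem from protecting their average. At the benchmark, the oracle matrix has a single unknown parameter. The labels are needed to rule out an unfavorable direction, and this takes a sample size proportional to the number of targets.

Several questions remain. We have not determined the best share of the gain between the thresholds, the boundary case $\gamma=\phi(\nu)$, or the trade-off when a fixed amount of harm is tolerated. The impossibility results extend to any larger class of laws, but Lemma 2 uses Gaussian independence. Its margin $\delta_n$ was chosen for a short proof and is too conservative for small studies. We report no simulations.

Finally, Theorem 4 concerns means under uniform labeling. It does not cover nonlinear regression with $p$ proportional to $n$. Whether multiwave labeling can move the thresholds, by searching for the unfavorable direction, is open.

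## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write $f=\Gamma_\lambda\eta$ and $u=\psi-f$.

(a) For each nonzero column $t_j$ of $\Gamma_\lambda$, optimality gives $\langle u,\eta_j\rangle_\rho=\lambda t_j/\|t_j\|$. Therefore
$$D_c(0)-D_c(\Gamma_\lambda)=\|c^\top f\|_\rho^2+2\lambda\sum_{j:\,t_j\ne0}\frac{(c^\top t_j)^2}{\|t_j\|}\ge0.$$

(b) After changing signs of coordinates of $\psi$, assume $c_l\ge0$. The optimality conditions give $|\langle u_k,\eta_j\rangle_\rho|\le\lambda$ and $\langle u_l,f_l\rangle_\rho=\lambda\sum_j|(\Gamma_\lambda)_{lj}|$. Hence $\langle f_l,u_l+u_k\rangle_\rho\ge0$ for all $l,k$.

Put $z=u-\psi/2$, so that $f=\psi/2-z$, and let $s=\sum_lc_l\le\sqrt p$. Multiplying by $c_lc_k$ and summing gives
$$0\le s\sum_lc_l\bigl(\tfrac14-\|z_l\|_\rho^2\bigr)+\tfrac14-\|c^\top z\|_\rho^2\le\frac{s^2+1}4-2\|c^\top z\|_\rho^2,$$
by Cauchy–Schwarz. The upper bound follows from $\|c^\top u\|_\rho\le1/2+\|c^\top z\|_\rho$.

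For the example, take $\rho=1/2$, $\psi\sim N(0,I_p)$, $c=p^{-1/2}(1,\dots,1)^\top$ and
$$\eta_l=8\lambda\bigl(\psi_l/2-c^\top\psi/\sqrt8\bigr).$$
At $\Gamma=I_p/(8\lambda)$ the residuals are $u_k=\psi_k/2+c^\top\psi/\sqrt8$. Thus $\langle u_k,\eta_l\rangle_\rho$ equals $\lambda$ for $k=l$ and $-\lambda$ otherwise, so $\Gamma$ is optimal. All minimizers have the same fitted values, and $c^\top u=(1/2+\sqrt{p/8})\,c^\top\psi$. ∎

### A.2 Proofs of Lemma 2 and Theorem 3

Fix $c$ and put
$$S=\begin{pmatrix}V_c&x_c\\x_c&1\end{pmatrix},\qquad u=Zc\sim N(0,S\otimes I_m/m).$$
Consider the vectors $v$ for which $(v^\top\psi,v^\top\eta)$ is uncorrelated with $(c^\top\psi,c^\top\eta)$. They form a subspace of codimension at most four. It is orthogonal to $c$, since $\operatorname{Cov}(v^\top\eta,c^\top\eta)=v^\top c$. Let the columns of $U$ be an orthonormal basis of it. By Gaussianity, $Z'=ZU$ is independent of $u$.

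For a fixed grid pair, define $H'=U^\top HU$, $\mathbf Q'$ and $Q'$ from $Z'$ as in (1). If the subspace is zero, take $\mathbf Q'=\mathbf W$.

*Deterministic bounds.* Suppose the pair is admissible. Evaluating the quadratic form of $H\succ0$ at $c+UH'^{-1}Z'^\top\mathbf Wu$ gives
$$u^\top\mathbf Q'u\le t.\tag{2}$$
Also $H^{-1}-UH'^{-1}U^\top=H^{-1/2}(I-\Pi)H^{-1/2}$, where $\Pi$ is the orthogonal projection onto the range of $H^{1/2}U$. Consequently $\mathbf Q-\mathbf Q'$ has rank at most four, and
$$-JI\preceq\mathbf W\preceq\mathbf Q'\preceq\mathbf Q\preceq JI.$$
In particular,
$$\operatorname{tr}\{S(Q-Q')\}\le8J\operatorname{tr}(S)/m.\tag{3}$$

*Concentration.* For a symmetric matrix $A$ and a standard Gaussian vector $g$,
$$\mathbb P\{g^\top Ag<\operatorname{tr}A-2\|A\|_F\sqrt z-2\|A\|z\}\le e^{-z}.$$
This is the Chernoff argument of Laurent and Massart (2000, Lemma 1). It applies to eigenvalues of either sign because $\log\mathbb Ee^{s(g_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.

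Condition on any $Z'$ with $H'\succ0$ and $\|\mathbf Q'\|\le J$. Then $u^\top\mathbf Q'u$ is such a form, with $\operatorname{tr}A=\operatorname{tr}(SQ')$, $\|A\|\le J\operatorname{tr}(S)/m$ and $\|A\|_F\le\sqrt{2m}\|A\|$. Take $z=\sqrt m$. Except with conditional probability $e^{-\sqrt m}$,
$$\operatorname{tr}(SQ')\le u^\top\mathbf Q'u+5Jm^{-1/4}\operatorname{tr}S.\tag{4}$$

A union bound and (2)–(4) give $\operatorname{tr}\{S(Q-\delta_nI_2)\}\le t$ for all admissible pairs, with the stated probability. Since $Q_{11}>\delta_n$ and $V_c\ge x_c^2$, this implies $x_c\in\mathcal I(W,t)$. Lemma 2 follows.

For Theorem 3, note that $\hat g$ depends only on $Z$. This gives equivariance, unbiasedness and
$$n\,\mathbb E\{c^\top(\hat\beta_{\rm C}-\beta_0)\}^2-V_c=\mathbb E\{\hat g(\hat g-2x_c)\}.\tag{5}$$
On the event in Lemma 2, $\underline x\le x_c$, so the integrand is nonpositive. It is always at most $1+2|x_c|\le2(1+V_c)$. ∎

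### A.3 Attainment in Theorem 4

We first evaluate (1) on pure noise.

**Lemma 5.** *Let $p/m\to\gamma\in(0,\infty)$. Let $B$ be a symmetric $2\times2$ matrix with eigenvalues $b_1>0>b_2>-1$ and $\operatorname{tr}B^2=\gamma$. In (1), replace $Z$ by a matrix $G$ with independent $N(0,1/m)$ entries, and take*
$$W=B(I+B)^{-1},\qquad t=\gamma+\operatorname{tr}B+\varepsilon.$$
*For every $\zeta>0$ and every sufficiently small fixed $\varepsilon>0$, with probability tending to one, $H\succeq(\varepsilon/2)I$ and $\|Q-B\|\le\zeta$.*

*Proof.* By rotating the two blocks $G_1,G_2$, assume $B$ is diagonal. Put $w_j=b_j/(1+b_j)$.

*Step 1: positivity.* For continuous $f$ on the unit sphere, the Slepian and Gordon comparisons (Gordon, 1985) give, for the upper and lower sign respectively,
$$\mathbb E\max_{\|v\|=1}\{\pm\|G_jv\|+f(v)\}\le\pm\mathbb E\|g\|+\mathbb E\max_{\|v\|=1}\{h^\top v+f(v)\}.$$
Here $g\sim N(0,I_m/m)$ and $h\sim N(0,I_p/m)$. Apply them successively to the two independent blocks. For $\alpha_1,\alpha_2\ge0$ with $\alpha_1^2+\alpha_2^2=1$, this yields
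$$\mathbb E\max_{\|v\|=1}\{\alpha_1(\|G_1v\|-1)+\alpha_2(1-\|G_2v\|)\}\le\sqrt\gamma+o(1).$$
The maximum has variance at most $1/m$ by Gaussian concentration, and $\|G_j\|\le2+\sqrt\gamma$ with probability tending to one. A finite net in $(\alpha_1,\alpha_2)$ therefore gives
$$\max_{\|v\|=1}\{(\|G_1v\|-1)_+^2+(1-\|G_2v\|)_+^2\}\le\gamma+o_P(1).$$
For $s\ge0$, maximizing a quadratic shows that
$$w_1s^2\le b_1+(s-1)_+^2,\qquad w_2s^2\le b_2+(1-s)_+^2.$$
Hence $H\succeq\{\varepsilon-o_P(1)\}I$. The same argument applies with one fixed row of $G$ deleted.

*Step 2: block traces.* Work on the event where $H\succeq(\varepsilon/2)I$ and $\|G_j\|\le2+\sqrt\gamma$. Put
$$\tau=\operatorname{tr}(H^{-1})/m,\qquad T_{jk}=\operatorname{tr}(G_jH^{-1}G_k^\top)/m.$$
These are bounded, $\tau$ is bounded away from zero, and $Q=W+WTW$. Independent sign changes of the rows of $G_1$ preserve both its law and $H$. They turn $T_{12}$ into an average of $m$ bounded terms with independent signs, so $T_{12}=o_P(1)$.

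Let $g^\top$ be a row of $G_j$. Put $H_-=H+w_jgg^\top$, $d=g^\top H^{-1}g$ and $d_-=g^\top H_-^{-1}g$. The matrix $H_-$ is independent of $g$. By Step 1, its inverse is bounded with probability tending to one, and it differs from $H^{-1}$ by rank one. Thus $d_-=\tau+o_P(1)$.

The resolvent identity $d-d_-=w_jdd_-$ now gives $d(1-w_j\tau)-\tau=o_P(1)$. On our event these errors are bounded and exchangeable across the rows of $G_j$, so their average tends to zero in mean. Therefore
$$T_{jj}(1-w_j\tau)=\tau+o_P(1).$$
Since $T_{jj}$ is nonnegative and bounded, $1-w_j\tau$ exceeds a positive constant with probability tending to one. Hence
$$Q_{jj}=\frac{w_j}{1-w_j\tau}+o_P(1).\tag{6}$$

*Step 3: locating $\tau$.* The identity $\operatorname{tr}(H^{-1}H)=p$ gives $t=F(\tau)+o_P(1)$, where
$$F(z)=\frac\gamma z+\sum_{j=1}^2\frac{w_j}{1-w_jz},\qquad 0<z<1/w_1.$$
The function $z^2F'(z)=-\gamma+\sum_j\{w_jz/(1-w_jz)\}^2$ is strictly increasing and vanishes at $z=1$. Also $t=F(1)+\varepsilon$. So with probability tending to one, $\tau$ lies in $\{F\le F(1)+2\varepsilon\}$, an interval that shrinks to $\{1\}$ as $\varepsilon\downarrow0$. Since $w_j/(1-w_j)=b_j$, (6) completes the proof. ∎

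Both halves of Theorem 4 use the matrices
$$B_{a,b}=\begin{pmatrix}b&-a\\-a&0\end{pmatrix},\qquad a>0,\quad b>(a^2-1)_+.\tag{7}$$
Their eigenvalues satisfy $b_1>0>b_2>-1$. Moreover, $\operatorname{tr}B_{a,b}^2=b^2+2a^2$ decreases to $\phi(a^2)$ as $b\downarrow(a^2-1)_+$.

Let $a_*=\sqrt{\phi^{-1}(\gamma)}$ and fix $a>a_*$. Take $B=kB_{a,b}$ with $k=\{\gamma/(b^2+2a^2)\}^{1/2}<1$. It satisfies the conditions of Lemma 5. Consider
$$\chi(z)=(z,1)B(z,1)^\top-\gamma-\operatorname{tr}B=k(bz^2-2az-b)-\gamma.$$
We have $\chi(0)<0$. As $b\downarrow(a^2-1)_+$, the value $\chi(-a)$ tends to $\sqrt{\gamma\phi(a^2)}-\gamma>0$. Fix $b$ with $\chi(-a)>0$.

Under $P_r$,
$$Z=(A\otimes I_m)G,\qquad A=\begin{pmatrix}\sigma&r\\0&1\end{pmatrix}.$$
Use $W=A^{-\top}B(I+B)^{-1}A^{-1}$ and $t$ as in Lemma 5. Then $H$ is the matrix in that lemma, and $A^\top QA$ is within $\zeta$ of $B$ with probability tending to one.

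Now $A^{-1}(x,1)^\top=((x-r)/\sigma,1)^\top$. For small $\zeta$ and $\varepsilon$, the quadratic $(x,1)Q(x,1)^\top-t$ therefore has a positive leading coefficient, is negative at $r$, and is positive at $r-\sigma a$. All three margins are independent of $n$.

When $\|Z\|$ is bounded and $H\succeq(\varepsilon/2)I$, the matrices in (1) are bounded and locally Lipschitz in $(W,t)$, uniformly in $n$. The three inequalities thus persist at a fixed nearby rational pair. Since $J\to\infty$ and $\delta_n\to0$, that pair is admissible with probability tending to one, and its interval contains $r$ but not $r-\sigma a$. As $a>a_*$ was arbitrary,
$$\underline x\ge r-\sigma a_*-o_P(1)=r(1-\vartheta)-o_P(1),\qquad\vartheta=a_*/\sqrt\nu.$$

Also $\hat r\to r$ in probability. Hence $\hat g$ lies between $\min\{r,2r(1-\vartheta)\}-o_P(1)$ and $r+o_P(1)$. By (5), $\mathcal G_n=1-\mathbb E(\hat g-r)^2/r^2$, and $\hat g$ is bounded. This proves (a), where $\vartheta\le1/2$, and the first claim of (b), where $1/2<\vartheta<1$. ∎

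### A.4 Impossibility in Theorem 4

Here $\gamma=\infty$ is allowed. Fix $a>0$ with $\phi(a^2)<\gamma$, and choose $B=B_{a,b}$ in (7) with $\operatorname{tr}B^2<\gamma$.

For a unit vector $v$, let $P_v\in\mathcal P$ be the law under which $\psi=r\eta+\sigma e$ and $(e,\eta)$ has covariance $I_{2p}+B\otimes vv^\top$. Then
$$\mathbb E_v(v^\top\psi\mid\eta)=x\,v^\top\eta,\qquad x=r-\sigma a,$$
and $V_v$ is a constant independent of $n$ and $v$. Write $\mathbb E_0$ for expectation under $P_r$, and $dv$ for uniform probability on the sphere.

*Reduction.* Put $\xi=\sqrt n\bar\eta$. Under all these laws, $\xi\sim N(0,I_p)$ independently of $Z$. Every equivariant estimator has the form $\bar y-h(\xi,Z)/\sqrt n$. The sample mean of the regression residual is independent of $(\xi,Z)$, so
$$\mathcal G_n=1-\frac{\mathbb E_0\|h-r\xi\|^2}{pr^2}.\tag{8}$$
For the same reason, $n$ times the mean squared error of contrast $v$ under $P_v$ is $V_v-x^2+\mathbb E_v\{v^\top(h-x\xi)\}^2$. Safety therefore implies
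$$\int\mathbb E_v\{v^\top(h-x\xi)\}^2dv\le x^2+o(1).\tag{9}$$

Express $\sqrt mZ$ in the coordinates $(e,\eta)$, and rotate the two blocks to diagonalize $B$. This gives matrices $X_1,X_2$ with independent standard Gaussian entries under $P_r$. The likelihood ratio of $P_v$ for $(\xi,Z)$ is
$$L_v=\prod_{j=1}^2(1+b_j)^{-m/2}\exp(w_j\|X_jv\|^2/2),\qquad w_j=\frac{b_j}{1+b_j}.$$
Choose $\varepsilon>0$ with $\gamma'=(1+\varepsilon)b_1^2+b_2^2<\gamma$, and put
$$\tilde L_v=L_v\,\mathbf 1\{\|X_1v\|^2\le m(1+b_1)(1+\varepsilon)\}.$$
Let $L=\int L_v\,dv$ and $\Lambda=\int vv^\top L_v\,dv$. Define $\tilde L$ and $\tilde\Lambda$ likewise from $\tilde L_v$. Then (9) reads
$$\mathbb E_0\{(h-x\xi)^\top\Lambda(h-x\xi)\}\le x^2+o(1).\tag{10}$$

**Lemma 6.** *We have $\mathbb E_0\tilde L\to1$, $\mathbb E_0\tilde L^2=O(1)$ and $\mathbb E_0\|\tilde\Lambda\|_F^2=O(1/p)$.*

*Proof.* First, $\mathbb E_0\tilde L=\mathbb P\{\chi_m^2\le m(1+\varepsilon)\}\to1$. For $\omega=v^\top v'\in(-1,1)$, we claim that
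$$\mathbb E_0(\tilde L_v\tilde L_{v'})\le(1-\omega^2)^{-m\gamma'/2}.\tag{11}$$
The expectation factors over the blocks. A Gaussian integral shows that an untruncated block with parameter $b_j$ contributes $(1-b_j^2\omega^2)^{-m/2}$, provided $|b_j\omega|<1$. For $|b_j|\le1$, this is at most $(1-\omega^2)^{-mb_j^2/2}$ by Bernoulli's inequality.

It remains to treat $b_1>1$. Put
$$s=(b_1^2-1)\omega^2,\qquad b'=\frac{b_1}{\sqrt{1+s}},\qquad z=\frac{1+b_1}{1+b'}\in[1,\sqrt{1+s}].$$
On the truncation event, the first-block likelihood ratio is at most the one with parameter $b'$, multiplied by $\exp[\frac m2\{(1+\varepsilon)(z-1)-\log z\}]$. This multiplier increases in $z\ge1$, and $1-b'^2\omega^2=(1-\omega^2)/(1+s)$. The logarithm of the first-block contribution, divided by $m$, is therefore at most
$$(1+\varepsilon)(\sqrt{1+s}-1)-\tfrac12\log(1-\omega^2)\le-\tfrac12(1+\varepsilon)b_1^2\log(1-\omega^2).$$
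The last step uses $\sqrt{1+s}-1\le s/2$ and $\omega^2\le-\log(1-\omega^2)$. This proves (11).

For independent uniform $v,v'$, the variable $\omega^2$ is $\mathrm{Beta}(1/2,(p-1)/2)$. Since $\gamma'<\gamma$, for $k=0,1$,
$$\mathbb E\{\omega^{2k}(1-\omega^2)^{-m\gamma'/2}\}=\frac{\mathrm B(k+\frac12,\frac{p-1-m\gamma'}2)}{\mathrm B(\frac12,\frac{p-1}2)}=O(p^{-k}),$$
where $\mathrm B$ is the beta function. These two integrals bound $\mathbb E_0\tilde L^2$ and $\mathbb E_0\|\tilde\Lambda\|_F^2$. ∎

The next lemma shows that on most benchmark samples, every direction of correction is penalized in (10).

**Lemma 7.** *For each $\zeta>0$ there is $k_\zeta>0$ such that $P_r\{\Lambda\succeq(k_\zeta/p)I_p\}\ge1-\zeta$ for all large $n$.*

*Proof.* We first bound $L$ below. Use Lemma 6, the Paley–Zygmund and Markov inequalities, and $\|X_j\|^2=O_P(p)$. They give constants $K,\pi_0>0$ such that
$$\mathcal A=\{\tilde L\ge1/2,\ \|\tilde\Lambda\|_F^2\le K/p,\ \max_j\|X_j\|^2\le Kp\}$$
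has probability at least $\pi_0$ for large $n$.

At $X=(X_1,X_2)\in\mathcal A$, the matrix $\Sigma=\tilde\Lambda/\tilde L$ is positive semidefinite with trace one, and $\|X_j\Sigma\|_F\le2K$. If $\|\Delta\|_F\le s$, Jensen's inequality under $\tilde L_v\,dv/\tilde L$ gives
$$\begin{aligned}L(X+\Delta)&\ge\tilde L(X)\exp\Bigl[\sum_jw_j\bigl\{\operatorname{tr}(\Delta_j^\top X_j\Sigma)+\tfrac12\operatorname{tr}(\Delta_j^\top\Delta_j\Sigma)\bigr\}\Bigr]\\&\ge\tfrac12\exp\{-(|w_1|+|w_2|)(2Ks+s^2/2)\}.\end{aligned}$$
By Gaussian isoperimetry, the $s$-neighborhood of $\mathcal A$ has probability at least $\Phi\{\Phi^{-1}(\pi_0)+s\}$, where $\Phi$ is the standard normal distribution function. A large fixed $s$ therefore bounds $L$ below by a positive constant with probability at least $1-\zeta/2$.

Next, let $\langle\cdot\rangle$ denote averaging under $L_v\,dv/L$. This density is proportional to $\exp(v^\top Mv/2)$, with $M=\sum_jw_jX_j^\top X_j$. Work in an eigenbasis of $M$, with eigenvalues $\mu_i$. By sign symmetry, $\langle vv^\top\rangle$ is diagonal.

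Apply the rotation derivative $v_i\partial_j-v_j\partial_i$ to $v_iv_j\exp(v^\top Mv/2)$. The result integrates to zero over the sphere, so
$$\langle v_i^2\rangle-\langle v_j^2\rangle=(\mu_i-\mu_j)\langle v_i^2v_j^2\rangle.$$
Summing over $j$ gives $p\langle v_i^2\rangle-1\ge-2\|M\|\langle v_i^2\rangle$. Hence
$$\Lambda\succeq\frac{L}{p+2\|M\|}I_p,$$
and $\|M\|=O_P(p)$ finishes the proof. ∎

*Proof of Theorem 4(c).* Take $a=\sqrt\nu$, so that $x=0$. Let $\mathcal E$ be the event in Lemma 7. By (10), $\mathbb E_0(\|h\|^2\mathbf 1_{\mathcal E})=o(p)$. The event depends only on $Z$, so $\mathbb E_0(\|\xi\|^2\mathbf 1_{\mathcal E})\ge p(1-\zeta)$. The triangle inequality gives
$$\liminf_n\mathbb E_0\|h-r\xi\|^2/p\ge r^2(1-\zeta).$$
Use (8) and let $\zeta\downarrow0$. ∎

*Proof of the remaining claim in Theorem 4(b).* Take $a>\sqrt\nu/2$ with $\phi(a^2)<\gamma$. Put $d=h-r\xi$, so that $h-x\xi=d+\sigma a\xi$. By (8), we may assume $\mathbb E_0\|d\|^2<\infty$.

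We have $\Lambda\succeq\tilde\Lambda\succeq0$ and $\operatorname{tr}\tilde\Lambda=\tilde L$, and $\xi$ is independent of $\tilde\Lambda$. Thus (10) and Cauchy–Schwarz give
$$x^2+o(1)\ge\sigma^2a^2\,\mathbb E_0\tilde L-2\sigma a\bigl\{\mathbb E_0\|d\|^2\;\mathbb E_0\|\tilde\Lambda\|_F^2\bigr\}^{1/2}.$$
Since $\sigma^2a^2-x^2=r(2\sigma a-r)>0$, Lemma 6 forces $\liminf_n\mathbb E_0\|d\|^2/p>0$. By (8), $\limsup_n\mathcal G_n<1$. ∎
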